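# Soft Robustness Does Not Preserve Semidefinite Representability

Claude

*Autonomous unpublished manuscript*

The soft robust model of Ben-Tal, Bertsimas, and Brown imposes one robust constraint for each member of a nested, convex family of ambiguity sets indexed by a scalar level. They showed that bisection on the level reduces the model to a few standard robust problems. We prove that this reduction cannot, in general, be replaced by one exact semidefinite formulation, even with finitely many scenarios and linear payoffs. There exists a family whose members share a single semidefinite description, with coefficients polynomial in the level, and whose soft robust feasible set has no semidefinite representation. For this family, whose construction is not explicit, the smallest semidefinite formulation with additive error $\eta$ has size $\Theta(\log(1/\eta))$. For every $d$, we also give an explicit family described by matrix blocks of order $d$ whose soft robust set requires order exactly $d+1$. Approximating that set with blocks of order $d$ again takes size $\Theta(\log(1/\eta))$. Finally, if the common description is polyhedral, second-order cones always suffice.

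*Subject classifications*: robust optimization; ambiguity; semidefinite representability; extended formulations; sums of squares.

## 1. Introduction

A robust optimization model can be tractable in two senses. There may be an efficient algorithm for it, or its feasible set may have an exact description by linear, second-order cone, or semidefinite constraints. The second property lets a modeler combine the robust constraint with others and pass the result to a conic solver. It is preserved by many convex operations (Ben-Tal and Nemirovski 2001a).

Ben-Tal et al. (2010) introduced the soft robust constraint

$$\mathbb E_{\mathbb Q}[f(x)]\ge-\epsilon\qquad\forall\,\mathbb Q\in\mathcal Q(\epsilon),\ \epsilon\in[0,\delta],\tag{1}$$

where the sets of distributions $\mathcal Q(\epsilon)$ grow with $\epsilon$ and have a convex graph. Their Proposition 2.1 transfers tractability in the first sense from standard to soft robustness. The least achievable violation of (1) is the maximum of a concave function of $\epsilon$, and each value of that function is a standard robust problem. Bisection therefore reaches accuracy $\eta$ with $O(\log(1/\eta))$ such problems.

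We ask whether tractability in the second sense transfers too. We assume throughout that there are finitely many scenarios and that the payoff is linear. We also assume that one conic description, with coefficients polynomial in $\epsilon$, serves for every $\mathcal Q(\epsilon)$. All the standard robust problems are then conic programs of bounded size. Our results are as follows.

1. The soft robust set need not be semidefinite representable (Theorem 3.1).
2. For every $d\ge1$, softening can raise the required order of the matrix blocks from $d$ to $d+1$ (Theorem 3.2). In particular, neither linear nor second-order cone representability is preserved.
3. In these examples, an $\eta$-accurate formulation within the original class needs size $\Omega(\log(1/\eta))$, and this size is attained (Theorems 3.1, 3.2, and 4.1). Up to a constant factor, the best formulation is thus as large as all the problems in a bisection put together.
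4. If the common description is polyhedral, the soft robust set is always second-order cone representable (Theorem 2.1). The increase in item 2 is therefore the worst possible when $d=1$.

The closest earlier work is in convex algebraic geometry. Scheiderer (2018) found the first convex semialgebraic sets with no semidefinite representation. Fawzi (2021) and Bodirsky et al. (2022) found others. Fawzi (2019) and Averkov (2019) proved that larger blocks represent more sets. Using such sets as ambiguity sets would not answer our question, because the standard robust problem would already lack the desired representation.

It also follows from this work that one-parameter intersections can behave badly. The nonnegative bivariate sextics form a nonrepresentable intersection of representable cones, one for each value of the first variable. The nonnegative univariate polynomials of high degree form an intersection of half-spaces that needs large blocks. These families, however, lack the nesting and convexity required in (1), and Theorem 2.1 shows that those requirements exclude the second phenomenon. We need a nonrepresentable *convex* set whose parallel slices are nested and uniformly representable. We know of no earlier example.

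Our construction starts from a convex polynomial that is nonnegative but not a sum of squares. Blekherman (2009) proved that these exist, and Saunderson (2023) gave an explicit one. We describe the slices by the moment method of Lasserre (2009), Helton and Nie (2010), and Nie (2011). The lower bounds use the passage from lifts to factorizations (Yannakakis 1991, Gouveia et al. 2013) and a quantitative form of the local obstruction of Scheiderer (2018) and Fawzi (2021). Bounds from algebraic geometry were applied to the size of exact lifts by Gouveia et al. (2013) and Fawzi and Safey El Din (2018). Precedents for our logarithmic upper bound include Ben-Tal and Nemirovski (2001b) for the second-order cone and Hrubeš (2012) for squared distances on a line.

Section 2 sets up the problem, settles the polyhedral case, and constructs the examples. Section 3 proves the lower bounds, and §4 matches them. Three lemmas are proved in the appendix.

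## 2. Conic Formulations of the Soft Robust Model

We begin with definitions and the polyhedral case. We then build families of ambiguity sets from bounds on second moments.

### 2.1. Preliminaries

Let $\Omega$ be finite, and let $\mathcal P$ be the simplex of distributions on $\Omega$. We take $\delta=1$. A *family* consists of nonempty sets $\mathcal Q(\epsilon)\subseteq\mathcal P$, nondecreasing in $\epsilon\in[0,1]$, whose graph

$$\Gamma=\{(\epsilon,\mathbb Q):\epsilon\in[0,1],\ \mathbb Q\in\mathcal Q(\epsilon)\}$$

is closed and convex. Setting $\mathcal Q(\epsilon)=\mathcal Q(1)$ for $\epsilon>1$ gives a family that meets the assumptions of Ben-Tal et al. (2010).

The decision is a vector $x\in\mathbb R^\Omega$, which pays $x(\omega)$ in scenario $\omega$. The standard and soft robust sets are

$$X(\epsilon)=\{x:\mathbb E_{\mathbb Q}[x]\ge0\ \ \forall\,\mathbb Q\in\mathcal Q(\epsilon)\},\qquad S=\{x:\mathbb E_{\mathbb Q}[x]+\epsilon\ge0\ \ \forall\,(\epsilon,\mathbb Q)\in\Gamma\}.$$

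**Definition 2.1.** A *representation* of a set is a description

$$\{x:\exists w\text{ with }(x,w)\in E,\ A(x,w)\succeq0\},$$

where $E$ is an affine space given by linear equations and $A$ is an affine map into block-diagonal symmetric matrices. If the blocks have orders $d_1,\dots,d_k$, the representation has *order* $\max_i d_i$ and *size* $\sum_i d_i^2$. A family is *uniform of order $d$* if one representation of order $d$, with coefficients polynomial in $\epsilon$, describes $\mathcal Q(\epsilon)$ for every $\epsilon\in[0,1]$.

Order one corresponds to linear programming and order two to second-order cone programming. Real coefficients are allowed. Equations and auxiliary variables do not count toward size.

**Definition 2.2.** An *$\eta$-approximation* of $S$ is a set $\widehat S$ with $S\subseteq\widehat S\subseteq S-\eta\mathbf 1$.

The translate $\widehat S+\eta\mathbf 1$ lies inside $S$, so our results apply equally to safe approximations. We use the following standard form of conic duality, with $\langle B,M\rangle=\operatorname{tr}(BM)$.

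**Lemma 2.1.** *Let a nonempty set $C$ have a representation of order $d\ge1$ and size $D$. Then it has one of order at most $d$ and size at most $D+1$ with the following property. An affine function $\ell$ is nonnegative on $C$ if and only if $\ell(x)=\langle B,A(x,w)\rangle$ on $E$ for some block-diagonal $B\succeq0$.*

The proof is in Appendix A.1. The identity in the lemma is linear in $(\ell,B)$, so the nonnegative affine functions on $C$ have a representation with the same bounds. Hence the sets $X(\epsilon)$ of a uniform family of order $d$ have representations of order at most $d$ and bounded size. Likewise, a representation of $\Gamma$ gives one of $S$. Uniformity does not supply a representation of $\Gamma$, because the description need not be jointly affine in $\epsilon$ and the other variables.

### 2.2. Polyhedral Ambiguity Sets

Convexity of the graph prevents the edges of a moving polytope from turning. This reduces the polyhedral case to a theorem of Scheiderer (2021): every closed convex semialgebraic subset of $\mathbb R^2$ has a representation of order at most two.

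**Theorem 2.1.** *For every uniform family of order one, $S$ has a representation of order at most two.*

*Proof.* The graph $\Gamma$ is semialgebraic, and each $\mathcal Q(\epsilon)$ is a polytope. Apply $C^1$ cell decomposition (van den Dries 1998, Chapter 7). After finitely many points are removed, $[0,1]$ splits into open intervals on which the vertices are distinct $C^1$ functions $q_1(\epsilon),\dots,q_k(\epsilon)$ and the pairs that form edges do not change.

Let $h(\epsilon,c)=\max\{c^\top q:q\in\mathcal Q(\epsilon)\}$, which is concave in $\epsilon$. Fix $\epsilon_0$ in one of the intervals, an edge $[q_i(\epsilon_0),q_j(\epsilon_0)]$, and a vector $c$ in the normal cone of that edge. If $\lambda$ is a supergradient of $h(\cdot,c)$ at $\epsilon_0$, then

$$c^\top q_i(\epsilon)\le h(\epsilon,c)\le h(\epsilon_0,c)+\lambda(\epsilon-\epsilon_0),$$

with equality at $\epsilon_0$. Thus $c^\top q_i'(\epsilon_0)=\lambda$, and the same holds for $q_j$. The normal cone spans the orthogonal complement of the edge, so $q_i'-q_j'$ is parallel to $q_i-q_j$. The direction of the edge is therefore constant on the interval.

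It follows that only finitely many edge directions occur in the whole family. The hyperplanes orthogonal to them divide $\mathbb R^\Omega$ into finitely many closed full-dimensional polyhedral cones. A vertex maximizes $c$ exactly when no edge leaving it increases $c$. Hence, for every $\epsilon$, the function $h(\epsilon,\cdot)$ is linear on each cone. Let $c_1,\dots,c_l$ include generators of all the cones. Then

$$\Gamma=\{(\epsilon,q):(\epsilon,c_i^\top q)\in C_i\ \ \forall i\},\qquad C_i=\{(\epsilon,t):0\le\epsilon\le1,\ t\le h(\epsilon,c_i)\}.$$

Each $C_i$ is a closed convex semialgebraic planar set. Scheiderer's theorem represents $\Gamma$ with order at most two, and Lemma 2.1 does the same for $S$. □

### 2.3. Second-Moment Families

Our examples bound a matrix of second moments, as in Delage and Ye (2010). The bound depends concavely on the level and on a vector of means. Below, $|\cdot|$ is the Euclidean norm.

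**Definition 2.3.** A *kernel* is a nonnegative polynomial on $\mathbb R^n\times\mathbb R^r$ of the form

$$F(z,u)=v(u)^\top\Phi(z)v(u)+\ell(z,u).$$

Here $v$, $\Phi$, and $\ell$ are polynomial, $|v(u)|\ge1$, and $\ell$ is affine in $z$. The matrix $\Phi(z)$ is symmetric of order $m$, and $w^\top\Phi(z)w$ is convex in $z$ for every $w\in\mathbb R^m$.

Given a kernel, let $Z=[0,1]^n$ and $U=[0,1]^r$, and define

$$\Sigma(z)=\frac{1+z_1}{4m}I-\kappa\Phi(z),\qquad \beta(u)=\frac{|v(u)|^2}{4m}+\kappa\frac{\partial\ell}{\partial z_1}(u).$$

Choose $\kappa>0$ so small that, on $Z$ and $U$,

$$\Sigma_{ii}\ge\sum_{j\ne i}|\Sigma_{ij}|,\qquad \operatorname{tr}\Sigma\le1,\qquad \frac{\partial\Sigma}{\partial z_1}\succeq\frac{I}{8m},\qquad \beta>0.\tag{2}$$

The scenarios are the pairs $(\zeta,\xi)\in\Omega=\{0,1\}^{n-1}\times\{-1,0,1\}^m$, and the ambiguity sets are

$$\mathcal Q(\epsilon)=\bigl\{\mathbb Q\in\mathcal P:\ \mathbb E_{\mathbb Q}[\xi\xi^\top]\preceq\Sigma(\epsilon,\mathbb E_{\mathbb Q}[\zeta])\bigr\}.\tag{3}$$

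When $n=1$, the variable $\zeta$ is absent. The sets (3) are nonempty and nondecreasing by (2). Their graph is closed, and it is convex because $\Sigma$ is concave in the semidefinite order.

A *factorization of $F$ with error $\eta$* consists of positive semidefinite matrices $B(z)$ and $M(u)$, all with one block structure, such that

$$|\langle B(z),M(u)\rangle-F(z,u)|\le\eta\qquad\text{on }Z\times U.$$

Its order and size are those of the block structure. No regularity is required of $B$ or $M$.

**Proposition 2.1.** *For the family (3), suppose an $\eta$-approximation of $S$ has a representation of order $d\ge1$ and size $D$. Then $F$ has a factorization of order at most $d$, size at most $D+1$, and error $C\eta$, where $C$ depends only on the kernel and $\kappa$.*

*Proof.* For $z\in Z$, define a distribution $\mathbb Q_z$ as follows. Let $\zeta$ have mean $(z_2,\dots,z_n)$. Independently, let $\xi$ equal

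- $e_i+\operatorname{sign}(\Sigma_{ij}(z))e_j$ with probability $|\Sigma_{ij}(z)|$, for $i<j$;
- $e_i$ with probability $\Sigma_{ii}(z)-\sum_{j\ne i}|\Sigma_{ij}(z)|$;
- zero with the remaining probability.

These are valid probabilities by (2), and $\mathbb E_{\mathbb Q_z}[\xi\xi^\top]=\Sigma(z)$. Hence $(z_1,\mathbb Q_z)\in\Gamma$.

By the definitions of $\Sigma$ and $\beta$,

$$\kappa F(z,u)=\beta(u)z_1+b_u(z_2,\dots,z_n)-v(u)^\top\Sigma(z)v(u)$$

for an affine function $b_u$. For $u\in U$, define the payoff

$$x_u(\zeta,\xi)=\frac{b_u(\zeta)-(v(u)^\top\xi)^2}{\beta(u)}.$$

For $(\epsilon,\mathbb Q)\in\Gamma$ and $z=(\epsilon,\mathbb E_{\mathbb Q}[\zeta])$, we have

$$\mathbb E_{\mathbb Q}[x_u]+\epsilon\ge\kappa F(z,u)/\beta(u)\ge0,$$

and the first inequality is an equality for $\mathbb Q=\mathbb Q_z$. In particular, $x_u\in S\subseteq\widehat S$.

Take the representation of $\widehat S$ supplied by Lemma 2.1, and choose $w_u$ so that $(x_u,w_u)$ is feasible. The function $x\mapsto\mathbb E_{\mathbb Q_z}[x]+z_1+\eta$ is nonnegative on $\widehat S$. It therefore equals $\langle B(z),A(x,w)\rangle$ on $E$ for some $B(z)\succeq0$. With $M(u)=\beta(u)A(x_u,w_u)/\kappa$, we obtain

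$$\langle B(z),M(u)\rangle=F(z,u)+\eta\beta(u)/\kappa.$$

Since $\beta$ is bounded on $U$, the result follows. □

To represent the sets (3), we use the Jensen-type argument of Lasserre (2009) and Helton and Nie (2010), in the matrix setting of Nie (2011).

**Lemma 2.2.** *Suppose every nonnegative convex polynomial of degree at most $2k$ in $l$ variables is a sum of squares. Let $\Psi(y)$ be a symmetric matrix polynomial of degree at most $2k$ on $\mathbb R^l$, concave in the semidefinite order. Then $Y\preceq\Psi(\bar y)$ if and only if some linear functional $\Lambda$ on polynomials of degree at most $2k$ satisfies*

$$\Lambda(1)=1,\qquad\Lambda(y)=\bar y,\qquad\Lambda(q^2)\ge0\ \text{ for }\deg q\le k,\qquad Y\preceq\Lambda(\Psi).\tag{4}$$

*Proof.* For necessity, let $\Lambda$ be evaluation at $\bar y$. For sufficiency, fix $w$ and subtract $w^\top\Psi w$ from its tangent affine function at $\bar y$. The difference is convex and nonnegative, so it is a sum of squares. Applying $\Lambda$ gives $w^\top\Lambda(\Psi)w\le w^\top\Psi(\bar y)w$. □

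The condition on squares in (4) is one linear matrix inequality of order $\binom{l+k}{k}$.

**Example 2.1 (A convex quartic that is not a sum of squares).** Saunderson (2023, Theorem 1.2) exhibits a convex quartic form in 272 variables that is not a sum of squares. Convex quartic forms are nonnegative. Let $n$ be the *least* number of variables in which some nonnegative convex polynomial $p$ of degree at most four is not a sum of squares. Then $2\le n\le272$.

The sums of squares of quadratic polynomials form a closed cone. We may therefore add a small positive multiple of $(1+|y|^2)^2$ to $p$ and keep all these properties. The homogenization $\bar p(y,s)=s^4p(y/s)$ is then nonnegative and satisfies

$$c(|y|^2+s^2)I\preceq\nabla_y^2\bar p(y,s)\preceq C(|y|^2+s^2)I\tag{5}$$

for positive constants $c$ and $C$. For $u=(a,s)\in\mathbb R^n\times\mathbb R$, set

$$F(z,u)=\bar p(z-a,s),\qquad v(u)=(1,a,s).$$

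The terms of $F$ of degree at least two in $z$ have degree at most two in $u$. Their sum is thus $v(u)^\top\Phi(z)v(u)$ for a symmetric matrix polynomial $\Phi$ of order $n+2$ and degree at most four. The remaining terms are affine in $z$. For $w=(w_0,a,s)$, we have

$$\nabla_z^2\bigl(w^\top\Phi(z)w\bigr)=(\nabla_y^2\bar p)(w_0z-a,s)\succeq0.\tag{6}$$

This identity holds by construction when $w_0=1$, and by homogeneity and continuity in general. So $F$ is a kernel.

By the minimality of $n$, Lemma 2.2 applies to $\Sigma(\epsilon,\cdot)$, which has only $n-1$ variables. Take $Y=\mathbb E_{\mathbb Q}[\xi\xi^\top]$ and $\bar y=\mathbb E_{\mathbb Q}[\zeta]$ in (4). This represents $\mathcal Q(\epsilon)$ with coefficients of degree at most four in $\epsilon$. Hence the family is uniform.

**Example 2.2 (Hankel bounds).** Fix $d\ge1$, take $n=r=1$ and $m=d$, and set

$$F(t,a)=(t-a)^{2d},\qquad \Phi_{ij}(t)=\frac{2d(2d-1)}{(i+j)(i+j-1)}\,t^{i+j}\quad(1\le i,j\le d).$$

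Then $w^\top\Phi''(t)w=2d(2d-1)\bigl(\sum_iw_it^{i-1}\bigr)^2\ge0$. Let $v(a)$ be the coefficient vector of the monic polynomial $(t-a)^{d-1}$. The functions $F$ and $v^\top\Phi v$ have the same second derivative in $t$, so $F$ is a kernel. Since $\zeta$ is absent, (3) is itself a uniform description of order $d$.

For $d=2$, there are nine scenarios, and one may take

$$\mathcal Q(\epsilon)=\left\{\mathbb Q\in\mathcal P:\ \mathbb E_{\mathbb Q}[\xi\xi^\top]\preceq\frac{1+\epsilon}{8}I-\frac1{288}\begin{pmatrix}6\epsilon^2&2\epsilon^3\\2\epsilon^3&\epsilon^4\end{pmatrix}\right\}.$$

Each of these sets is cut from the simplex by one second-order cone constraint.

## 3. Lower Bounds for Exact and Approximate Formulations

We now show that the two kernels have no small, accurate factorizations of the relevant orders. A factorization of size $D$ can be smoothed so that Taylor expansion is accurate on a scale $2^{-O(D)}$ around most points. If the error is too small, this local expansion produces an impossible sum-of-squares identity.

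In this section and Appendix A.2, $D\ge1$ is the size of the factorization and $\|\cdot\|$ is the Frobenius norm. We write $O^*(t)$ for a quantity bounded in absolute value by $2^{CD}t$, where $C$ does not depend on $D$, $\eta$, or the factorization.

**Lemma 3.1.** *Fix a polynomial $F$ on $Z\times U$, a finite set $\mathcal Y\subset\mathbb R^n$, and an integer $j\ge1$. Consider a factorization of $F$ of size $D$ with error $\eta\in(0,1/2]$.*

(a) *The factors can be replaced by factors with traces $O(D)$, without changing the block structure or the inner products.*

(b) *Suppose the traces are $O^*(1)$. Then there is a smooth positive definite matrix function $R$, with the same block structure, such that on $Z\times U$,*

$$\|R(z)\|=O^*(1),\qquad\langle R(z)^2,M(u)\rangle=F(z,u)+O^*(\eta).\tag{7}$$

*Moreover, there is $H=O^*(1)$ with the following property. For every $0<s\le1/H$, all $a$ in a subset of $Z$ of measure greater than $1/2$ satisfy*

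$$a+sy\in Z,\qquad\|R(a+sy)-T_a(sy)\|\le Hs^j\qquad\forall\,y\in\mathcal Y.\tag{8}$$

*Here $T_a(h)$ is the Taylor polynomial of $h\mapsto R(a+h)$ of degree $j-1$.*

The proof is in Appendix A.2. Our main result follows.

**Theorem 3.1.** *For the uniform family of Example 2.1, the soft robust set $S$ has no representation. Every representation of an $\eta$-approximation of $S$ has size $\Omega(\log(1/\eta))$ as $\eta\to0$.*

*Proof.* The second claim implies the first, because $S$ is an $\eta$-approximation of itself for every $\eta>0$. Suppose the second claim fails. Proposition 2.1 then gives a sequence of factorizations whose sizes and errors satisfy

$$\eta\to0,\qquad D/\log(1/\eta)\to0.\tag{9}$$

Along this sequence, $O^*(\eta^c)\to0$ for every fixed $c>0$.

Apply Lemma 3.1 with $j=3$ and $\mathcal Y=\{0,\dots,4\}^n$. Put $s=\eta^{1/5}$, which is eventually at most $1/H$. Choose $a$ satisfying (8), and let $N=M(a,s)^{1/2}$. Since $F(a+sy,(a,s))=s^4p(y)$, equation (7) gives

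$$\|s^{-2}NR(a+sy)\|^2=p(y)+O^*(s)\qquad(y\in\mathcal Y).$$

The matrix polynomial $\Pi(y)=s^{-2}NT_a(sy)$ has degree at most two. By (8), it differs from $s^{-2}NR(a+sy)$ by $O^*(s)$ on $\mathcal Y$. Hence $\|\Pi(y)\|^2\to p(y)$ on $\mathcal Y$.

Values on $\mathcal Y$ determine a polynomial of degree at most four, so the coefficients converge as well. Each $\|\Pi\|^2$ is a sum of squares of quadratic polynomials, and these sums form a closed cone. Thus $p$ is a sum of squares, a contradiction. □

For the Hankel family, the obstruction is the rank of the squared terms. Scheiderer (2021) relates this rank to the order of exact representations. The following argument also covers approximate ones.

**Theorem 3.2.** *Fix $d\ge1$. For the uniform family of order $d$ in Example 2.2, the least order of a representation of $S$ is $d+1$. Every representation of order at most $d$ of an $\eta$-approximation of $S$ has size $\Omega(\log(1/\eta))$ as $\eta\to0$.*

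*Proof.* Nonnegative univariate polynomials are sums of squares. Lemma 2.2, with $l=1$, $k=d$, and $\bar y=\epsilon$, therefore represents $\Gamma$ with order $d+1$. Lemma 2.1 then represents $S$ with order at most $d+1$. It remains to prove the size bound, which also excludes exact representations of order at most $d$.

If the bound fails, there are factorizations of $(t-a)^{2d}$ of order at most $d$ that satisfy (9). Take $j=d+1$ and $\mathcal Y=\{0,\dots,2d\}$. Apply Lemma 3.1 in the variable $t$. Then apply part (b) to the resulting factorization with the two variables exchanged. We obtain smooth block-diagonal matrices $R(t)$ and $N(a)$, of norm $O^*(1)$, with

$$\|N(a)R(t)\|^2=(t-a)^{2d}+O^*(\eta).$$

Put $s=\eta^{1/(2d+1)}$. The two sets on which (8) holds have measure greater than $1/2$, so they share a point $a_0$. Define

$$\Psi(y_1,y_2)=s^{-d}N(a_0+sy_2)R(a_0+sy_1),\qquad g(y_1,y_2)=(y_1-y_2)^d.$$

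Replacing $N$ and $R$ by their Taylor polynomials gives a matrix polynomial $\Pi$ of degree at most $d$ in each variable. On $\mathcal Y^2$,

$$\|\Psi\|^2=g^2+O^*(s),\qquad\|\Psi-\Pi\|=O^*(s).\tag{10}$$

By interpolation, the coefficients of $\|\Pi\|^2$ converge to those of $g^2$.

Write each entry as $\Pi_{ik}=c_{ik}g+q_{ik}$, with $q_{ik}$ orthogonal to $g$ in $L^2([0,1]^2)$. We claim that

$$\sum_{i,k}c_{ik}^2\to1,\qquad\sum_{i,k}\|q_{ik}\|_{L^2}^2\to0.\tag{11}$$

The Gram operators $\sum_{i,k}\Pi_{ik}\otimes\Pi_{ik}$ act on a fixed finite-dimensional space of polynomials. They are positive semidefinite, and their traces $\int\|\Pi\|^2$ are bounded. Every limit point has the form $\sum_l g_l\otimes g_l$ with $\sum_lg_l^2=g^2$. Since $|g_l|\le|g|$ on $\mathbb R^2$, the polynomial $g$ divides $g_l$ and the quotient is bounded, hence constant. The only limit point is therefore $g\otimes g$, which proves (11).

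Let $[\Psi_{ik}]$ and $[g]$ be the $(d+1)\times(d+1)$ tables of values on $\{0,\dots,d\}^2$. Every block has order at most $d$, so $\Psi_{ik}$ is a sum of at most $d$ products of a function of $y_1$ and a function of $y_2$. Thus $[\Psi_{ik}]$ is singular.

By the binomial theorem, $[g]$ is a product of two invertible Vandermonde matrices and an invertible antidiagonal matrix. Its least singular value $\sigma$ is therefore positive, and

$$\sigma|c_{ik}|\le\bigl\|[\Psi_{ik}]-c_{ik}[g]\bigr\|.$$

Square and sum over $i$ and $k$. By (10) and (11), the left side tends to $\sigma^2$ and the right side to zero, a contradiction. □

## 4. Formulations That Attain the Lower Bounds

For any uniform family, imposing (1) on a grid of spacing at most $\eta$ gives an $\eta$-approximation of size $O(1/\eta)$. For our examples, logarithmic size suffices. The saving comes from periodic functions, which let a constant number of inequalities serve every location at a given scale.

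We will certify the nonnegativity of polynomials that grow at comparable rates in all directions, in the sense that

$$0\le P(y)\le K\frac{\|y\|_\infty}{\|\tilde y\|_\infty}P(\tilde y)\qquad\text{whenever }\|y\|_\infty\le\|\tilde y\|_\infty\ne0.\tag{12}$$

**Lemma 4.1.** *Fix $n$, $e$, and $K\ge1$. For every $\gamma\in(0,1/2]$, there is a set $\mathcal G$ of $O(\log(1/\gamma))$ nonnegative functions on $Z$ with the following property. Let $P$ be a polynomial of degree at most $e$ that satisfies (12) and is at most one on $[-1,1]^n$. Then, for every $z^0\in Z$, the function $z\mapsto P(z-z^0)+\gamma$ is a nonnegative combination of members of $\mathcal G$.*

The proof is in Appendix A.3.

**Theorem 4.1.** *For Example 2.1, the least size of a representation of an $\eta$-approximation of $S$ is $\Theta(\log(1/\eta))$ as $\eta\to0$. For Example 2.2 with $d$ fixed, the same holds among representations of order at most $d$.*

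*Proof.* Section 3 gives the lower bounds. For a unit vector $w$ and a point $z^0\in Z$, let $\varphi=w^\top\Phi w$ and

$$P(y)=\varphi(z^0+y)-\varphi(z^0)-\nabla\varphi(z^0)^\top y.$$

We first check that these polynomials satisfy (12) with a common $K$.

In Example 2.1, write $w=(w_0,a,s)$ and $b=w_0z^0-a$. By (5) and (6), $P(y)$ lies within constant factors of

$$|y|^2\int_0^1(1-\tau)\bigl(|b+\tau w_0y|^2+s^2\bigr)\,d\tau.$$

The integral is a fixed positive definite quadratic form in $(b,w_0y,s)$. Hence $P(y)$ lies within constant factors of $|y|^2(|b|^2+s^2+w_0^2|y|^2)$, which gives (12).

In Example 2.2, $P$ is univariate, convex, nonnegative, and zero at the origin. Its maximum between $0$ and $\tilde y$ is thus $P(\tilde y)$. Equivalence of norms on polynomials of degree at most $2d$ gives $P(-\tilde y)\le KP(\tilde y)$, and convexity then gives (12).

In both examples, the polynomials $P$ are uniformly bounded on $[-1,1]^n$. Set $\gamma=\eta/(8m\kappa)$. After a constant rescaling, Lemma 4.1 gives $O(\log(1/\eta))$ nonnegative functions $\mathcal G$ whose conic hull contains every $P(\cdot-z^0)+\gamma$.

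Let $V$ be the space of functions on $Z$ spanned by $\mathcal G$ and the polynomials of degree at most $\deg\Phi$. Let $\widehat\Gamma$ consist of the pairs $(\epsilon,\mathbb Q)\in[0,1]\times\mathcal P$ for which some linear functional $\Lambda$ on $V$ satisfies

$$\Lambda(1)=1,\qquad\Lambda(z)=(\epsilon,\mathbb E_{\mathbb Q}[\zeta]),\qquad\Lambda(g)\ge0\quad(g\in\mathcal G),$$

$$\mathbb E_{\mathbb Q}[\xi\xi^\top]\preceq\Lambda(\Sigma)-\kappa\gamma I.$$

This description has one block of order $m$ and $O(\log(1/\eta))$ scalar inequalities.

For a feasible $\Lambda$, take $z^0=\Lambda(z)$. Then $\Lambda(P(\cdot-z^0))\ge-\gamma$ for every unit vector $w$. It follows that $\Lambda(\Sigma)\preceq\Sigma(z^0)+\kappa\gamma I$, so $\widehat\Gamma\subseteq\Gamma$.

In the other direction, let $(\epsilon,\mathbb Q)\in\Gamma$ with $\epsilon\le1-\eta$. Take $\Lambda$ to be evaluation at $(\epsilon+\eta,\mathbb E_{\mathbb Q}[\zeta])$. The derivative bound in (2) shows that $(\epsilon+\eta,\mathbb Q)\in\widehat\Gamma$.

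Now define

$$\widehat S=\{x:\mathbb E_{\mathbb Q}[x]+\epsilon\ge0\ \ \forall\,(\epsilon,\mathbb Q)\in\widehat\Gamma\}\cap\bigl(X(1)-\mathbf 1\bigr).$$

This set contains $S$. Let $x\in\widehat S$ and $(\epsilon,\mathbb Q)\in\Gamma$. Then $\mathbb E_{\mathbb Q}[x]\ge-\epsilon-\eta$, by the first condition if $\epsilon\le1-\eta$ and by the second otherwise. So $\widehat S$ is an $\eta$-approximation. Lemma 2.1 gives it a representation of size $O(\log(1/\eta))$, whose order is at most $d$ in Example 2.2. □

These lower bounds concern descriptions of the whole feasible set. They do not restrict algorithms that adapt to a given objective, such as bisection. The constants depend on the family, and Example 2.1 relies on a minimal dimension that we do not determine. We leave open whether a uniform family of order two can have a nonrepresentable soft robust set, and whether size $O(\log(1/\eta))$ suffices for every uniform family.

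## Appendix

### A.1. Proof of Lemma 2.1

Replace $E$ by the affine hull of the feasible pairs $(x,w)$, and choose a point in their relative interior. Suppose $v$ lies in the null space of a block $A_i$ at that point. The affine function $v^\top A_iv$ is nonnegative on the feasible set and vanishes at a relative interior point, so it vanishes on the whole feasible set. Hence $A_iv=0$ on the feasible set, and therefore on $E$.

We may thus restrict every block to the orthogonal complement of this null space. The representation becomes strictly feasible relative to $E$. If $\ell\ge0$ on $C$, semidefinite duality gives $\ell-\inf_C\ell=\langle B,A\rangle$ on $E$ for some $B\succeq0$. Appending the constant block $1$ absorbs the nonnegative number $\inf_C\ell$. The converse is immediate. □

### A.2. Proof of Lemma 3.1

(a) This is a version of the rescaling of Briët et al. (2015). Among averages of finitely many $B(z)$, choose one, $\bar B$, of maximal rank. Its range contains the range of every $B(z)$. Compress all factors to this range, block by block, which preserves the inner products. Now $\bar B\succ0$ and $\langle\bar B,M(u)\rangle=O(1)$, so the $M(u)$ form a bounded set. Compress again so that an average of the $M(u)$ is positive definite.

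Let $\bar M$ maximize the determinant over the closed convex hull of the $M(u)$. Replace $M$ by $\bar M^{-1/2}M\bar M^{-1/2}$ and $B$ by $\bar M^{1/2}B\bar M^{1/2}$, so that $\bar M=I$. First-order optimality gives $\operatorname{tr}M(u)\le\operatorname{tr}I\le D$. Also $\operatorname{tr}B(z)=\langle B(z),\bar M\rangle=O(1)$. Padding with zeros restores the original block structure.

(b) Let $\mathbb S$ be the space of symmetric matrices with the given block structure. Its dimension is at most $D$.

*Step 1: Reduction to finitely many conditions.* The pairs $(M(u),F(\cdot,u))$ form a bounded subset of a vector space of dimension at most $D+O(1)$. Choose among them a basis $(M_i,F_i)$ of their span whose absolute determinant is at least half the supremum over all such bases. By Cramer's rule, every pair is a combination of the basis with coefficients in $[-2,2]$. Hence, for all $Y\in\mathbb S$,

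$$|\langle Y,M(u)\rangle-F(z,u)|\le2\sum_i|\langle Y,M_i\rangle-F_i(z)|.\tag{13}$$

*Step 2: A smooth factor.* For $z\in\mathbb R^n$, minimize

$$J_z(Y)=\sum_i\bigl(\langle Y,M_i\rangle-F_i(z)\bigr)^2+\eta^2\bigl(\operatorname{tr}Y-\eta\log\det Y\bigr)$$

over positive definite $Y\in\mathbb S$. This function has compact sublevel sets and a positive definite Hessian. Its minimizer is unique, and it is smooth in $z$ by the implicit function theorem. Let $R(z)$ be the positive definite square root of the minimizer.

For $z\in Z$, consider $Y=B(z)+\eta I$. Its residuals are $O^*(\eta)$, its trace is $O^*(1)$, and $-\eta\log\det Y\le D\eta\log(1/\eta)\le D$. Thus $\min J_z=O^*(\eta^2)$.

For every $Y\succ0$, we have $\log\det Y\le\operatorname{tr}Y$. The second term of $J_z(Y)$ is therefore at least $\eta^2\operatorname{tr}Y/2$. So the minimizer has trace $O^*(1)$ and residuals $O^*(\eta)$. Together with (13), this proves (7).

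*Step 3: Counting intervals with a large derivative.* Fix a nonzero $y\in\mathcal Y$, a line $z(t)=z^*+ty$, and an entry $\rho(t)=R_{ab}(z(t))$. We claim that, for every $G>0$ and either sign, the set

$$\{t\in\mathbb R:\pm\rho^{(j)}(t)\ge G\}\tag{14}$$

has $O^*(1)$ connected components, uniformly in $G$ and the line.

For $R\succ0$, the optimality condition $\nabla J_z(R^2)=0$ is equivalent to

$$\Bigl[2\sum_i\bigl(\langle R^2,M_i\rangle-F_i(z)\bigr)M_i+\eta^2I\Bigr]R^2=\eta^3I.\tag{15}$$

Consider the following polynomial equations in $t,\sigma\in\mathbb R$ and $W,R_0,\dots,R_j\in\mathbb S$:

- $R_0=W^2$;
- equation (15) holds modulo $\tau^{j+1}$ when $R=\sum_{l=0}^jR_l\tau^l$ and $z=z(t+\tau)$;
- $\pm j!\,(R_j)_{ab}=G+\sigma^2$.

The first equation makes $R_0$ positive semidefinite, and (15) at $\tau=0$ makes it invertible. Hence $R_0=R(z(t))$.

The derivative of $R\mapsto\nabla J_z(R^2)$ at $R_0$ is the composition of the positive definite Hessian with the invertible map $Y\mapsto R_0Y+YR_0$. The second condition therefore determines $R_1,\dots,R_j$ successively. They must be the Taylor coefficients of $R(z(t+\tau))$, which do satisfy it. Consequently, (14) is the projection of the solution set onto the $t$-axis.

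Milnor (1964) proved that a real algebraic set in $\mathbb R^N$, defined by any number of equations of degree at most $k$, has at most $k(2k-1)^{N-1}$ connected components. Here $N\le(j+2)D+2$ and $k=O(1)$. Projection cannot increase the number of components, so the claim follows.

*Step 4: Bounding the exceptional set.* Suppose an interval of length $\lambda$ lies in (14) and $z(t)\in Z$ throughout it. The $j$th finite difference of $\rho$ with step $\lambda/j$ has absolute value at least $G(\lambda/j)^j$. It is also at most $2^j\max_Z\|R\|$. Hence $\lambda=O^*(G^{-1/j})$.

Call a point $a\in Z$ *bad* if, for some $y\in\mathcal Y$, the segment $[a,a+sy]$ either leaves $Z$ or contains a point where an entry of $(y\cdot\nabla)^jR$ has absolute value at least $G$. There are at most $D$ entries to consider. By Step 3, the length bound, and Fubini's theorem, the bad points have measure $O^*(G^{-1/j}+s)$.

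Choose $G=O^*(1)$ and then $H=O^*(1)$, with $H\ge\sqrt D\,G$, so that this measure is less than $1/2$ whenever $s\le1/H$. At every other point of $Z$, Taylor's theorem applied to each entry along each segment gives (8). □

### A.3. Proof of Lemma 4.1

All norms in this proof are $\ell_\infty$ norms, and all grid cubes are products of intervals $[\alpha,\beta)$. There is a constant $C_0=C_0(n,e)$ such that doubling the radius of a ball increases the maximum absolute value of a polynomial of degree at most $e$ by a factor of at most $C_0$.

*The functions.* Fix an integer $b\ge4K+2$ and let $r_k=b^{-2k}$. At level $k$, divide $\mathbb R^n$ into grid cubes of side $r_{k+1}/\nu$, called *cells*. The constant integer $\nu$ is chosen below. Group the cells into classes modulo $br_k\mathbb Z^n$. There are $(b^3\nu)^n$ classes.

Let $\tau\in[0,1)^n$ be the normalized position of a point in its cell. For each class, take the functions $1$ and $1\pm\tau^\alpha$, for $0<|\alpha|\le e$, on that class, and extend them by zero. Let $\mathcal G$ consist of their restrictions to $Z$, for levels $0,\dots,L$. This set has $O(L)$ members and does not depend on $P$ or $z^0$.

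A $br_k$-periodic function belongs, on $Z$, to the conic hull of $\mathcal G$ if on each level-$k$ cell it is a polynomial $\sum_{|\alpha|\le e}q_\alpha\tau^\alpha$ with

$$\sum_{\alpha\ne0}|q_\alpha|\le q_0.\tag{16}$$

*A telescoping sum.* Let $W_k$ be the union of the grid cube of side $r_k$ containing $z^0$ and its $3^n-1$ neighbors. This set contains the ball of radius $r_k$ about $z^0$ and lies in the ball of radius $2r_k$. In particular, $W_{k+1}\subseteq W_k$ and $Z\subseteq W_0$.

Put $\mu_k=\max_{\|y\|\le2r_k}P(y)$. By (12),

$$\mu_k\le\frac{2Kr_k}{\|y\|}P(y)\qquad\text{for }\|y\|\ge2r_k.\tag{17}$$

This implies $2\mu_{k+1}\le\mu_k$. Let $P_k$ be the $br_k$-periodic function that equals $P(z-z^0)$ on $W_k$ and equals $2\mu_{k+1}$ outside the periodic translates of $W_k$. Then $0\le P_k\le\mu_k$, and on $Z$,

$$P(z-z^0)=\sum_{k=0}^{L-1}\bigl(P_k(z)-P_{k+1}(z)\bigr)+P_L(z).\tag{18}$$

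*The differences.* Both $P_k$ and $P_{k+1}$ are $br_k$-periodic and polynomial on each level-$k$ cell. Up to periodicity, a cell is of one of four types.

1. It lies in $W_{k+1}$. Then $P_k-P_{k+1}=0$, and (16) holds.
2. It lies outside all translates of $W_k$. Then $P_{k+1}\le\mu_{k+1}=P_k/2$.
3. It lies in $W_k$ and in a translate of $W_{k+1}$ other than $W_{k+1}$ itself. Then $\|z-z^0\|\ge(b-2)r_{k+1}$, and (17) gives $P_{k+1}\le\mu_{k+1}\le P_k/2$.
4. It lies in $W_k$ and outside all translates of $W_{k+1}$. Then $\|z-z^0\|\ge r_{k+1}$, and (17) gives $P_{k+1}=2\mu_{k+2}\le4Kb^{-2}P_k\le P_k/2$.

Consider a cell of type 2, 3, or 4, with lower corner $c$. Extend the polynomial pieces of $P_k$ and $P_{k+1}$ from the cell to the larger cube $c+[0,r_{k+1}]^n$.

The piece of $P_k$ is either constant or equal to $P(z-z^0)$. In the latter case $\|c-z^0\|\ge r_{k+1}$, so the larger cube lies within distance $2\|c-z^0\|$ of $z^0$. By (12), the piece is at most $C_0KP_k(c)$ there.

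The piece of $P_{k+1}$ is either a constant at most $P_k(c)/2$ or a translate of $P$. The latter occurs only in types 2 and 3. On the larger cube, it is then at most $C_0\mu_{k+1}\le C_0P_k(c)/2$.

The difference $q$ of the two pieces satisfies $q(c)\ge P_k(c)/2$. Hence $|q|\le C_1q(c)$ on the larger cube, with $C_1$ independent of $\nu$. The cell is smaller than that cube by a factor $\nu$. By equivalence of norms, the coefficients of $q$ in the cell's coordinates satisfy

$$\sum_{\alpha\ne0}|q_\alpha|\le C_2q_0/\nu,$$

where $C_2$ depends only on $n$, $e$, and $K$. Choosing $\nu\ge C_2$ gives (16).

*The remainder.* On each level-$L$ cell, $0\le P_L\le\mu_L$. Its coefficients therefore have absolute sum at most $C_3\mu_L$, with $C_3=C_3(n,e)$. So $P_L+\gamma$ satisfies (16) whenever $C_3\mu_L\le\gamma$. For $L\ge1$, equation (17) with $\|y\|=1$ gives $\mu_L\le2Kb^{-2L}$. Thus $L=O(\log(1/\gamma))$ suffices, and (18) completes the proof. □
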